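# A short proof of semi-local convergence of the generalized Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Argyros, George and Erappa on Newton's method for $0\in F(x)+T(x)$ in a Hilbert space, where $F$ is Fréchet differentiable and $T$ is maximal monotone. The hypotheses are that the symmetric part of $F'(x_0)$ is positive and invertible, that $F'$ satisfies two center-Lipschitz conditions whose averages are dominated by a non-decreasing probability density, and that the first step is no longer than the mean of this density. We show by a one-step induction that the majorizing sequence never passes the center of mass of the part of the density still ahead of it. The proof needs no majorizing function, no auxiliary Newton sequence and no Banach perturbation lemma.

**Keywords.** Generalized Newton method; Maximal monotone operator; Center-Lipschitz condition; Semi-local convergence.

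**2010 Mathematics Subject Classification.** 49M15, 49J40.

## 1. Introduction

Let $H$ be a real Hilbert space, $F:H\to H$ a Fréchet differentiable map and $T:H\rightrightarrows H$ a maximal monotone operator. We consider the generalized equation

$$0\in F(x)+T(x) \tag{1.1}$$

and the generalized Newton method

$$0\in F(x_n)+F'(x_n)(x_{n+1}-x_n)+T(x_{n+1}),\qquad n=0,1,2,\dots \tag{1.2}$$

The method goes back to Josephy [5]. Uko [10] proved its convergence under a Lipschitz condition on $F'$, and Zhang, Wang and Guu [12] did so under the $L$-average condition of Wang [11]. Silva [9] treated twice continuously differentiable majorants. Argyros, George and Erappa [1, Theorem 3.7] refined the result of [12] by using two smaller averages, which give a tighter majorizing sequence $\{s_n\}$.

The proof in [1] has three layers besides the estimate of a Newton step. It locates the zeros of a majorizing function and uses the convergence of the scalar Newton sequence $\{t_n\}$ of that function. It then compares $\{s_n\}$ with $\{t_n\}$. Finally, it uses a perturbation lemma to show that the symmetric part of each $F'(x_n)$ is positive and invertible. The first and third layers are quoted from earlier papers. Silva [9] also works with a scalar Newton sequence and a perturbation lemma, together with the invariant sets of Ferreira and Svaiter [3]. For the classical theorem of Kantorovich [6], where $T=0$ and the Lipschitz modulus is constant, simplified proofs appear in [2, 4].

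We prove [1, Theorem 3.7] in full without these layers. The main observation is that the convergence criterion is the case $n=1$ of a moment inequality, and that the recursion for $\{s_n\}$ carries this inequality from $n$ to $n+1$ in one line (Lemma 3.2). This replaces the first two layers. The third is avoided by estimating only the quadratic form of $F'(x)$. The majorization of the steps is Kantorovich's idea, and the use of monotonicity to bound a step is as in [1, 9]. Beyond calculus and the contraction principle, we use only Minty's theorem.

Section 2 treats a single Newton step. Section 3 contains the moment inequality and the convergence theorem.

## 2. Preliminaries

We write $U(x,r)$ and $\overline U(x,r)$ for the open and closed balls with center $x$ and radius $r$. For a bounded linear operator $A$ on $H$, put $\widehat A=\frac12(A+A^*)$, so that $\langle \widehat Av,v\rangle=\langle Av,v\rangle$. An operator is *positive* if it is self-adjoint and its quadratic form is non-negative. Inverses are understood to be bounded.

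The operator $T$ is *monotone* if $\langle p-q,x-y\rangle\ge0$ whenever $p\in T(x)$ and $q\in T(y)$. It is *maximal monotone* if, in addition, every pair $(x,p)$ that satisfies this inequality for all $y\in H$ and $q\in T(y)$ has $p\in T(x)$.

**Theorem 2.1** (Minty [8]). *If $T$ is maximal monotone and $\tau>0$, then $(I+\tau T)^{-1}$ is single-valued, defined on all of $H$, and nonexpansive.*

The next lemma is known; compare [9, 10]. We include its proof, which uses the contraction argument of Lions and Stampacchia [7].

**Lemma 2.2.** *Let $x\in H$ and $\gamma>0$ satisfy $\langle F'(x)v,v\rangle\ge\gamma\|v\|^2$ for all $v\in H$. Then there is exactly one $y\in H$ with*

$$0\in F(x)+F'(x)(y-x)+T(y),$$

*and $\gamma\|y-x\|\le\|w\|$ for every $w\in F(x)+T(x)$.*

*Proof.* Put $A=F'(x)$. The solutions are the fixed points of

$$y\mapsto (I+\tau T)^{-1}\bigl(y-\tau F(x)-\tau A(y-x)\bigr).$$

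This map is a contraction for small $\tau>0$, because $\|v-\tau Av\|^2\le(1-2\tau\gamma+\tau^2\|A\|^2)\|v\|^2$. Since $w-F(x)\in T(x)$ and $-F(x)-A(y-x)\in T(y)$, monotonicity gives

$$\gamma\|y-x\|^2\le\langle A(y-x),y-x\rangle\le\langle w,x-y\rangle\le\|w\|\,\|y-x\|. \qquad\square$$

## 3. Semi-local convergence

Throughout this section, $L_0$, $L$ and $L_1$ are non-negative, non-decreasing, integrable functions on an interval $[0,R_1]$, and $\beta$ is a number, such that

$$L_0\le L_1,\qquad L\le L_1,\qquad \int_0^{R_1}L_1(u)\,du=1,\qquad 0<\beta\le b:=\int_0^{R_1}uL_1(u)\,du. \tag{3.1}$$

These are the standing conditions (3.1), (3.2), (3.6) and (3.7) of [1].

**Definition 3.1.** Let $0<r\le R_1$, suppose that $\widehat{F'(x_0)}$ is invertible, and put $\lambda=\|\widehat{F'(x_0)}^{-1}\|$. The *$L_0$-condition* holds on $U(x_0,r)$ if

$$\lambda\|F'(x)-F'(x_0)\|\le\int_0^{\|x-x_0\|}L_0(u)\,du\qquad\text{whenever }\|x-x_0\|<r.$$

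The *$L$-condition* holds on $U(x_0,r)$ if

$$\lambda\|F'(y)-F'(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du\qquad\text{whenever }\|x-x_0\|+\|y-x\|<r.$$

Put $c(t)=1-\int_0^tL_0(u)\,du$. Since $L_1$ is positive just to the left of $R_1$, (3.1) gives

$$c(t)\ge\int_t^{R_1}L_1(u)\,du>0\qquad(0\le t<R_1). \tag{3.2}$$

The majorizing sequence of [1] is defined by $s_0=0$, $s_1=\beta$ and $s_{n+1}=s_n+e_n/c(s_n)$ for $n\ge1$, where

$$e_n=(s_n-s_{n-1})\int_0^1\!\int_{s_{n-1}}^{s_{n-1}+\theta(s_n-s_{n-1})}L(u)\,du\,d\theta=\int_{s_{n-1}}^{s_n}(s_n-u)L(u)\,du. \tag{3.3}$$

The second equality is Fubini's theorem.

**Lemma 3.2.** *Under (3.1), the sequence $\{s_n\}$ is well defined, non-decreasing and contained in $[0,R_1)$. Hence it has a limit $s^*\in[\beta,R_1]$.*

*Proof.* We show by induction that $s_{n-1}\le s_n$, that $s_{n-1}<R_1$, and that

$$M_n:=\int_{s_{n-1}}^{R_1}(u-s_n)L_1(u)\,du\ge0.$$

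In words, $s_n$ does not pass the center of mass of $L_1$ on $[s_{n-1},R_1]$. For $n=1$ this is the hypothesis, since $M_1=b-\beta$.

Assume the claim for $n$. Then $s_n<R_1$, for otherwise $M_n$ would be negative. By (3.2), $s_{n+1}\ge s_n$ is defined, and

$$(s_{n+1}-s_n)\int_{s_n}^{R_1}L_1(u)\,du\le e_n\le\int_{s_{n-1}}^{s_n}(s_n-u)L_1(u)\,du=\int_{s_n}^{R_1}(u-s_n)L_1(u)\,du-M_n.$$

The outer terms of this chain say that $M_{n+1}\ge M_n$. $\square$

In place of a perturbation lemma we use the following bound.

**Lemma 3.3.** *Suppose that $\widehat{F'(x_0)}$ is positive and invertible and that the $L_0$-condition holds on $U(x_0,r)$. Then*

$$\lambda\langle F'(x)v,v\rangle\ge c(\|x-x_0\|)\,\|v\|^2\qquad\text{for all }x\in\overline U(x_0,r),\ v\in H.$$

*Proof.* Put $G=\widehat{F'(x_0)}$. The Cauchy–Schwarz inequality for the form $\langle G\cdot,\cdot\rangle$ gives

$$\|v\|^4=\langle Gv,G^{-1}v\rangle^2\le\langle Gv,v\rangle\langle v,G^{-1}v\rangle\le\lambda\langle F'(x_0)v,v\rangle\|v\|^2 .$$

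This is the claim at $x_0$. Replacing $F'(x_0)$ by $F'(x)$ changes the form by at most $\|F'(x)-F'(x_0)\|\,\|v\|^2$, so the $L_0$-condition gives the claim on the open ball.

If $F'$ is continuous, the claim extends to the boundary at once. In general, let $\|x-x_0\|=r$ and $\langle v,x-x_0\rangle<0$. For small $\theta>0$ the point $x+\theta v$ lies in the open ball, so the mean value theorem gives $\lambda\langle F(x+\theta v)-F(x),v\rangle\ge\theta c(r)\|v\|^2$. Divide by $\theta$ and let $\theta\to0$. The resulting inequality holds for all $v$, since both sides are even and continuous in $v$. $\square$

We now prove the theorem of [1].

**Theorem 3.4.** *Assume (3.1). Suppose that $\widehat{F'(x_0)}$ is positive and invertible and that the $L_0$-condition and the $L$-condition hold on $U(x_0,s^*)$. Suppose also that the first iterate of (1.2) satisfies $\|x_1-x_0\|\le\beta$.*

*Then (1.2) determines a unique sequence $\{x_n\}$. It remains in $\overline U(x_0,s^*)$ and converges to a solution $x^*\in\overline U(x_0,s^*)$ of (1.1). For every $n\ge0$,*

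$$\|x_{n+1}-x_n\|\le s_{n+1}-s_n\le s^*-s_n,\qquad \|x^*-x_n\|\le s^*-s_n. \tag{3.4}$$

*Proof.* Multiplying $F$ and $T$ by $\lambda$ changes neither (1.1), nor (1.2), nor the hypotheses, so we may assume $\lambda=1$. By Lemmas 3.3 and 2.2, $x_1$ exists and is unique, and $\|x_1-x_0\|\le s_1-s_0$ by hypothesis.

Let $n\ge1$, and suppose that $x_1,\dots,x_n$ are uniquely determined, with $\|x_k-x_{k-1}\|\le s_k-s_{k-1}$ for $1\le k\le n$. Then $\|x_k-x_0\|\le s_k$ for $k\le n$. Put $v=x_n-x_{n-1}$. By (1.2),

$$w_n:=F(x_n)-F(x_{n-1})-F'(x_{n-1})v\in F(x_n)+T(x_n).$$

If $v\ne0$ and $0\le\theta<1$, then $\|x_{n-1}-x_0\|+\theta\|v\|<s^*$. Since $L$ is non-negative and non-decreasing, the $L$-condition gives

$$\|F'(x_{n-1}+\theta v)-F'(x_{n-1})\|\le\int_{s_{n-1}}^{s_{n-1}+\theta(s_n-s_{n-1})}L(u)\,du.$$

The mean value inequality and (3.3) now give $\|w_n\|\le e_n$, which is also true if $v=0$. By Lemma 3.3 and (3.2), Lemma 2.2 applies at $x_n$ with $\gamma=c(s_n)>0$. Thus $x_{n+1}$ exists, is unique, and satisfies

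$$\|x_{n+1}-x_n\|\le\frac{e_n}{c(s_n)}=s_{n+1}-s_n.$$

This completes the induction. Summing these bounds shows that $\{x_n\}$ is a Cauchy sequence in $\overline U(x_0,s^*)$ and that its limit $x^*$ satisfies (3.4).

Finally, $\|w_n\|\le e_n\le s_{n+1}-s_n\to0$. For $y\in H$ and $q\in T(y)$, monotonicity gives $\langle w_n-F(x_n)-q,\,x_n-y\rangle\ge0$. In the limit, $\langle -F(x^*)-q,\,x^*-y\rangle\ge0$. By maximality, $-F(x^*)\in T(x^*)$. $\square$

Lemma 3.3 also gives the uniqueness assertion of [1, Proposition 3.8].

**Proposition 3.5.** *Assume (3.1). If $\widehat{F'(x_0)}$ is positive and invertible and the $L_0$-condition holds on $U(x_0,s^*)$, then (1.1) has at most one solution in $\overline U(x_0,s^*)$.*

*Proof.* Let $x\neq y$ be two such solutions. By the mean value theorem and the monotonicity of $T$, some $z$ strictly between them satisfies

$$\langle F'(z)(y-x),y-x\rangle=\langle F(y)-F(x),y-x\rangle\le0.$$

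Balls in $H$ are strictly convex, so $\|z-x_0\|<s^*\le R_1$. This contradicts Lemma 3.3 and (3.2). $\square$

**Remark 3.6.**

(a) Theorem 3.4 contains [1, Theorem 3.7]. There $F'(x_0)$ itself is assumed positive, and the stated estimate is $\|x_{n+1}-x_n\|\le s^*-s_n$. The relations $L_0,L\le L_1$ are imposed there on $[0,\min\{R_0,R\}]$, where $\int_0^{R_0}L_0(u)\,du=1$ and $R\ge R_1$. This interval contains $[0,R_1]$, since $R_0<R_1$ would give $1=\int_0^{R_0}L_0(u)\,du\le\int_0^{R_0}L_1(u)\,du<1$.

(b) The moments $M_n$ are related to the earlier proofs as follows. The majorizing function of [1, 11, 12] is

$$h(t)=\beta-t+\int_0^t(t-u)L_1(u)\,du=\beta-b+\int_t^{R_1}(u-t)L_1(u)\,du.$$

The inequality $M_{n+1}\ge M_1$ therefore reads $s_{n+1}-s_n\le-h(s_n)/h'(s_n)$. This is the type of bound that defines the invariant sets in [3, 9]. The moment form lets us propagate it along $\{s_n\}$ itself, with no knowledge of the zeros of $h$ or of its Newton iterates. Letting $n\to\infty$ gives $h(s^*)\ge0$. Since $h$ is strictly decreasing on $[0,R_1]$, we also recover the bound $s^*\le r_1$ of [1, (3.11)], where $r_1$ is the first zero of $h$.

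(c) If $L_1$ is constant, then $R_1=1/L_1$ and $\beta\le b$ is Kantorovich's condition $2L_1\beta\le1$. The inequality $M_n\ge0$ then says that each step of $\{s_n\}$ covers at most half of the remaining distance to $R_1$.
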